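# Tight Bounds for Linear Query Submodular Maximization under $d$ Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, the best approximation factor that linearly many value queries achieve for submodular maximization over $n$ elements under $d$ knapsack constraints. If costs are integers with $n^{o(1)}$ bits, the answer is $\Theta(\sqrt d)$. Earlier linear and nearly linear query algorithms have factors proportional to $d$. Our algorithm $\mathsf{SLA}$ is deterministic, allows non-monotone objectives, and makes $O(n\log(2d))+o(n)$ queries for each fixed $d$. The matching lower bound is unconditional and covers randomized algorithms and matroid rank functions. More queries help little: for any fixed $C$, an algorithm with $O(n^C)$ queries has factor $\Omega(\sqrt d/(C\log d))$. Finally, some restriction on the length of the costs is necessary. Without one, the best linear query factor is $\Theta(d)$.

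## 1 Introduction

In Submodular Maximization under $d$ Knapsack constraints ($d$-$\mathsf{SMK}$), we are given a ground set $V$ of size $n$, a non-negative submodular function $f$, cost functions $c_1,\dots,c_d$ and budgets $B_1,\dots,B_d$. The goal is to maximize $f(S)$ subject to $c_j(S)\le B_j$ for every $j$. Evaluating $f$ is usually the expensive operation, so algorithms are compared by their number of value queries.

For $d=1$, Pham, Tran, Ha and Thai [2023] showed that $O(n)$ queries give a constant factor even when $f$ is non-monotone. They separate the elements that cost more than half the budget from the rest. A feasible set contains at most one expensive element, so the best singleton accounts for all of them.

With $d$ budgets, up to $d$ such elements fit together, and the best singleton loses a factor of $d$. The known algorithms accordingly fall into two groups. The fast ones have factors proportional to $d$. Those with a constant factor enumerate sets of expensive elements, and the exponent of $n$ in their query complexity grows with $d$. This leaves the following question: *What is the best factor for $d$-$\mathsf{SMK}$ in linear query complexity, and can it be independent of $d$?*

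| Reference | Factor | Queries (fixed $d,\epsilon$) | Setting |
|---|---|---|---|
| Chen et al. [2027] | $1/\chi+\epsilon$ | $n^{O_{d,\epsilon}(1)}$ | non-monotone |
| Badanidiyuru and Vondrák [2014]; Li et al. [2022] | $O(d)$ | nearly linear | monotone |
| Feldman et al. [2023] | $O(d)$ | nearly linear | non-monotone |
| **$\mathsf{SLA}$ (Theorem 1)** | $75\sqrt d$ | $O(n)$ | non-monotone, $b=n^{o(1)}$ |
| **Lower bound (Theorem 2)** | $\ge\sqrt d/4$ | $O(n^{1+\delta})$ | $b=O(\log n)$ |
| **Lower bound (Theorem 3)** | $\Omega(\sqrt d/(C\log d))$ | $O(n^C)$ | $b=O(\log n)$ |
| **Lower bound (Theorem 4)** | $\ge d/15$ | $O(n\log^{\delta}n)$ | $b=O(n\log d)$ |

*Table 1: Bounds for $d$-$\mathsf{SMK}$. Costs have $b$ bits, $\delta>0$ depends only on $d$, and $1/\chi<2.155$ is the optimal polynomial query factor. The lower bounds hold for randomized algorithms and monotone objectives.*

**Our Contributions.** We answer the question with one algorithm and three lower bounds (Table 1).

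- The deterministic algorithm $\mathsf{SLA}$ has factor $75\sqrt d$ and makes $O(n\log(2d))+(2db)^{O(d^2)}$ queries. The second term is $o(n)$ when $d$ is fixed and $b=n^{o(1)}$, in particular for polynomially bounded costs.
- No linear query algorithm improves this factor by more than a constant. No algorithm with $O(n^C)$ queries improves it by more than $O(C\log d)$, however the hidden constant depends on $d$. Thus a constant factor requires an exponent of $n$ that grows with $d$.
- For costs of unrestricted length, the best linear query factor is $\Theta(d)$.

The algorithm groups expensive elements by rounded cost and keeps a small summary of each group. Rounding and summarizing can each lose a factor of order $\sqrt d$. The main point of the analysis is that these losses do not multiply. We show that the summaries preserve the *Euclidean norm* of the optimum's marginal values on every independent set of a graph with at most $d$ edges. The Cauchy–Schwarz inequality then pays for both losses at once.

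For the lower bounds, we use few knapsacks to encode a hypergraph that has many edges but is locally sparse. Any one edge can be given a large value while almost all query answers stay unchanged.

**Paper Organization.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 presents the algorithm, Section 5 gives the lower bounds, and Section 6 concludes. The lemmas are proved in the Appendix.

## 2 Related Works

For one knapsack, Li et al. [2022] obtained factor $2+\epsilon$ with linear queries for monotone objectives. For non-monotone objectives, Pham et al. [2023] obtained $6+\epsilon$ deterministically and $4+\epsilon$ with randomization. Liu and Zhang [2026] reached $4+\epsilon$ deterministically. The lower bounds of Li et al. [2022] and Peng and Rubinstein [2025] show that nearly linearly many queries are needed even under a cardinality constraint.

For fixed $d$, Kulik et al. [2013] combined enumeration with rounding of the multilinear relaxation. Chen et al. [2027] identified the optimal polynomial query ratio $\chi$ for non-monotone objectives. The faster algorithms of Badanidiyuru and Vondrák [2014], Mirzasoleiman et al. [2016], Li et al. [2022] and Feldman et al. [2023] have factor $O(d)$. They also allow further constraints, and their query bounds do not depend on $b$.

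Two earlier results are closest to our algorithm. Azar and Gamzu [2012] obtain factor $O(d^{1/W})$ for monotone objectives when every cost is at most a $1/W$ fraction of its budget. Our treatment of cheap elements combines their exponential prices with the two disjoint sets of Han et al. [2020] and Pham et al. [2023]. Doron-Arad et al. [2024] obtain factor $O(\sqrt d)$ for *linear* objectives in time $(db)^{O(d^2)}+n^{O(1)}$. We borrow their idea of rounding both a cost and the capacity it leaves. A linear objective lets one keep just the most valuable elements of each rounded cost. For submodular objectives, separately computed summaries of solutions of size $k$ lose a factor of about $\sqrt k$ [Indyk et al., 2014; Barbosa et al., 2015]. Lemma 4 addresses this obstacle.

Our hard objectives are a variant of the matroids that Balcan and Harvey [2011] built from expanders. The other tools in the lower bounds are credited where they are used.

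## 3 Preliminaries

The function $f:2^V\to\mathbb R_+$ is submodular, satisfies $f(\emptyset)=0$, and is given by a value oracle. We write $S+e=S\cup\{e\}$ and $f(e\mid S)=f(S+e)-f(S)$. For numbers $w_e$, we write $w(S)=\sum_{e\in S}w_e$.

Costs are non-negative integers and budgets are positive integers, all below $2^b$. They are given explicitly. We discard elements that are infeasible on their own. In this section and in Section 4 we rescale so that every budget is $1$. An algorithm has *factor* $\alpha$ if it always returns a feasible $S$ and $\mathbb E f(S)\ge\mathsf{opt}/\alpha$. Query bounds hold on every run. Logarithms are to base 2 unless indicated.

We use three standard facts. First, for disjoint $X,Y$ and any $T$,
$$f(T)\le f(T\cup X)+f(T\cup Y).\tag{1}$$
Second, order a set $T$ and let $w_v$ be the marginal value of $v$ with respect to its predecessors. Then
$$w(R)\le f(R)\quad\text{for all }R\subseteq T,\tag{2}$$
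with equality for prefixes. Third, if a random set $R$ contains each $e$ with probability $p_e$, then
$$\mathbb E f(R)\ge\int_0^1 f(\{e:p_e>z\})\,dz.\tag{3}$$
To obtain (3), order the elements by decreasing $p_e$ and take expectations in (2).

The only algorithm we use as a black box is $\mathsf{LA}$ [Pham et al., 2023, Theorem 1]. For one knapsack with positive costs, it is deterministic, has factor $19$, and makes $O(n)$ queries.

**Lemma 1.** *For costs of any length, $O(n)$ queries suffice to compute deterministically a feasible set whose value $\Gamma$ satisfies $\Gamma\le\mathsf{opt}\le57d\,\Gamma$.*

## 4 Proposed Algorithms

Let $V_1$ contain the elements whose costs are all at most $1/3$, and let $V_2=V\setminus V_1$. Let $O_i$ be an optimal feasible subset of $V_i$. Then $\mathsf{opt}\le f(O_1)+f(O_2)$, and we treat the two parts separately.

### 4.1 $\mathsf{LIGHT}$ Algorithm

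Put $\lambda=(d+1)^{3/2}$ and $\Phi(S)=\sum_{j=1}^d(\lambda^{c_j(S)}-1)$. The algorithm builds two disjoint sets and charges each element in proportion to the increase of $\Phi$ that it causes.

> **Algorithm 1: $\mathsf{LIGHT}$**
> 1. Obtain $\Gamma$ by applying Lemma 1 to $V_1$. If $\Gamma=0$, return $\emptyset$.
> 2. For $i=0,\dots,\lceil\log(57d)\rceil$, set $g=2^i\Gamma/(32\sqrt d)$ and $X=Y=\emptyset$, and scan $V_1$:
>    - For the current element $e$, call $Z\in\{X,Y\}$ *eligible* if $f(e\mid Z)\ge (g/d)(\Phi(Z+e)-\Phi(Z))$.
>    - If some set is eligible, add $e$ to an eligible set with the largest $f(e\mid Z)$.
>    - End this scan as soon as $\Phi(X)\ge d$ or $\Phi(Y)\ge d$.
> 3. Return the best set produced by any scan.

**Lemma 2.** *$\mathsf{LIGHT}$ makes $O(n\log(2d))$ queries and returns a feasible $S$ with $f(O_1)\le32\sqrt d\,f(S)$.*

### 4.2 $\mathsf{HEAVY}$ Algorithm

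A feasible subset of $V_2$ has at most $2d$ elements. Put $\gamma=1/(4d)$. Let $\rho(x)=\lfloor\log_{1+\gamma}x\rfloor$ for $x>0$, and let $\rho(0)=-\infty$. Two elements of $V_2$ belong to the same *cell* if, for every $j$, they agree on
$$\rho(c_j(e)),\qquad \rho(1-c_j(e)),\qquad\text{and whether }c_j(e)>1/3.$$
Every nonzero argument of $\rho$ here lies in $[2^{-b},1]$, so there are at most $(2db)^{O(d)}$ cells.

> **Algorithm 2: $\mathsf{HEAVY}$**
> 1. Let $e_{\max}$ be the best singleton in $V_2$, with value $M$. If $V_2=\emptyset$ or $M=0$, return $\emptyset$.
> 2. Set $L=\lceil8d^{3/2}\rceil$ and $\mathcal T=\{2^iM/\sqrt d: i=0,\dots,\lfloor\log\sqrt d\rfloor\}$.
> 3. For every cell $Z$ and every $\theta\in\mathcal T$, start with empty sets $A^1_{Z,\theta},A^2_{Z,\theta}$ and scan $Z$. Add the current element $e$ to the first of these two sets $A$, if any, with $|A|<L$ and $f(e\mid A)\ge\theta$.
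> 4. Let $W$ be the union of $\{e_{\max}\}$ and all sets built in step 3.
> 5. Return the best feasible subset of $W$, found by enumeration.

Let $\Lambda$ be the returned value. By subadditivity, $M\le\Lambda\le2dM$.

For the analysis, define the *conflict graph* on $O_2$. For each $j$, join the two elements of $O_2$ with the largest costs $c_j$, breaking ties arbitrarily. If $|O_2|\le 1$, there are no edges. The graph has at most $2d$ vertices and at most $d$ edges.

**Lemma 3.** *Let $G$ be independent in the conflict graph. Its elements lie in distinct cells. Every set formed by choosing at most one element from each of these cells is feasible.*

Order $O_2$ arbitrarily and let $w_v$ be the marginal values in (2). Then $w(O_2)=f(O_2)$ and $w_v\le M$. Let $O'=\{v\in O_2:w_v\ge3M/\sqrt d\}$. The next lemma is the central step.

**Lemma 4.** *Every independent set $G\subseteq O'$ of the conflict graph satisfies $\sum_{v\in G}w_v^2\le337\Lambda^2$.*

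### 4.3 $\mathsf{SLA}$ Algorithm

The **S**quare-root factor **L**inear query **A**lgorithm $\mathsf{SLA}$ runs $\mathsf{LIGHT}$ and $\mathsf{HEAVY}$ and returns the better solution.

**Theorem 1.** *$\mathsf{SLA}$ is a deterministic algorithm for non-monotone $d$-$\mathsf{SMK}$ with factor $75\sqrt d$. It makes $O(n\log(2d))+(2db)^{O(d^2)}$ queries, where the hidden constants are absolute.*

*Proof.* We use the random ordering argument behind the Caro–Wei bound. Order $O_2$ uniformly at random, keeping the numbers $w_v$ fixed. Let $G$ contain the elements of $O'$ that precede all their neighbors. Then $G$ is independent and contains $v\in O'$ with probability $1/(\deg v+1)$. Taking expectations in Lemma 4 gives
$$\sum_{v\in O'}\frac{w_v^2}{\deg v+1}\le337\Lambda^2.$$
Since $\sum_v(\deg v+1)\le4d$, the Cauchy–Schwarz inequality gives $w(O')\le\sqrt{1348d}\,\Lambda\le37\sqrt d\,\Lambda$. Also $w(O_2\setminus O')\le2d\cdot3M/\sqrt d\le6\sqrt d\,\Lambda$. Hence $f(O_2)\le43\sqrt d\,\Lambda$. Adding the bound of Lemma 2 proves the factor.

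Each element lies in one cell, so steps 1–4 of $\mathsf{HEAVY}$ make $O(n\log(2d))$ queries. Each cell contributes at most $2L|\mathcal T|$ elements in step 3, so $|W|\le(2db)^{O(d)}$. Step 5 queries only sets of size at most $2d$, and there are at most $(2db)^{O(d^2)}$ of them. ∎

## 5 Lower Bounds

Throughout this section $d\ge2$ is fixed. Algorithms may be randomized, query infeasible sets, and use unlimited computation. The constants in their query bounds may depend arbitrarily on $d$. A construction with fewer than $d$ knapsacks is padded with zero cost functions.

### 5.1 Hiding an Edge

Our hypergraphs $(V,E)$ have $k\ge2$ parts $U_1,\dots,U_k$, and each edge contains one vertex from each part. For $J\subseteq E$, let $N(J)$ be the union of the edges in $J$. For an integer $1\le a<k$, call the hypergraph *$a$-sparse* if
$$|N(J)|\ge(k-a)|J|\qquad\text{whenever }|J|\le2k.$$

**Lemma 5.** *Let $(V,E)$ be $a$-sparse. Suppose every edge is feasible, and every feasible set with more than $a+1$ elements lies in an edge. Then an algorithm making at most $|E|/k^2-1$ queries has factor at least $(k-a+1)/(a+2)$, even on matroid rank functions.*

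It remains to describe sparse hypergraphs with $|E|\gg n$ by few knapsacks. A *labeling* gives, for each pair $i<j$, a label $\ell_{ij}(v)$ to every $v\in U_i\cup U_j$. A set is *consistent* if it has at most one vertex in each part and $\ell_{ij}(u)=\ell_{ij}(v)$ whenever it contains $u\in U_i$ and $v\in U_j$.

**Lemma 6.** *For any labeling, there are $k(k-1)$ knapsacks with integer costs and budgets $2n+1$ whose feasible sets are exactly the consistent sets.*

Two vertices are *adjacent* if they lie in a common edge. An *$r$-cycle*, for $r\ge2$, is a cycle of length $2r$ in the bipartite incidence graph. A cycle is *short* if $r\le2k$.

**Lemma 7.** *A hypergraph without short cycles is $1$-sparse. In such a hypergraph, any set of two or more pairwise adjacent vertices lies in one edge.*

### 5.2 Linear Query Complexity

The first construction uses a finite version of the embedding of Magnus [1935].

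**Lemma 8.** *Let $k\ge2$ and $D=k^{2k+1}$. For every prime $q\ge k$, there is a labeled hypergraph without short cycles such that $|E|=qn/k\le q^D$, every edge is consistent, and every consistent set with at least three elements lies in an edge.*

**Theorem 2.** *There is $\delta=\delta(d)>0$ such that every algorithm for $d$-$\mathsf{SMK}$ with $O(n^{1+\delta})$ queries has factor at least $\sqrt d/4$. This holds for matroid rank functions and budgets $2n+1$.*

*Proof.* Let $k$ be the largest integer with $k(k-1)\le d$. Then $k\ge2$ and $d<k(k+1)\le3k^2/2$. Take the hypergraph of Lemma 8 with the knapsacks of Lemma 6. Since $n\le q^D$, we have $|E|\ge n^{1+1/D}/k$. Also $n\to\infty$ as $q\to\infty$, because $q\le|E|\le n^k$. For $\delta=1/(2D)$ and large $q$, Lemma 5 applies with $a=1$. The factor is at least $k/3\ge\sqrt d/4$. ∎

### 5.3 Polynomial Query Complexity

To obtain more than $n^C$ edges, we use symmetric bivariate polynomials. Their pairwise consistency test is familiar from verifiable secret sharing, following Ben-Or et al. [1988].

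**Lemma 9.** *Let $t\ge1$ be an integer, and suppose $a=\lceil2t\log(2k)\rceil<k$. For arbitrarily large $n$, there is a labeled $a$-sparse hypergraph such that $|E|\ge(n/k)^{t/2}$, every edge is consistent, and every consistent set with at least $t$ elements lies in an edge.*

**Theorem 3.** *For every integer $C\ge1$, every algorithm for $d$-$\mathsf{SMK}$ with $O(n^C)$ queries has factor $\Omega(\sqrt d/(C\log d))$, where the constant in $\Omega$ is absolute. This holds for matroid rank functions and budgets $2n+1$.*

*Proof.* Choose $k=\Theta(\sqrt d)$ as in Theorem 2. Put $t=2C+1$ and $a=\lceil2t\log(2k)\rceil=O(C\log d)$. If $a\ge k/2$, then $\sqrt d/(C\log d)=O(1)$, and the claim holds because every factor is at least $1$. Otherwise, Lemmas 9 and 6 give instances with $|E|\ge(n/k)^{C+1/2}$. Since $t\le a$, Lemma 5 applies for large $n$ and gives factor at least $k/(2a+4)$. ∎

### 5.4 Costs of Unrestricted Length

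Lemma 6 spends two knapsacks on every pair of parts. With long costs, one element can almost fill a knapsack, and the room it leaves can test all the other parts at once. This reduces the number of knapsacks from $k(k-1)$ to $4k$. The construction is related to dense point–box incidence graphs [Basit et al., 2021] and to box graphs of large girth [Davies, 2021].

**Lemma 10.** *Given a hypergraph $(V,E)$ without short cycles, there is a hypergraph without short cycles that has $2^{k|E|}|V|$ vertices and $2^{k|E|}|E|$ edges, with the following property. Let $\tilde n$ be its number of vertices. For each part $U_i$, there are functions $p_1,\dots,p_4$ and $t_1,\dots,t_4$ with values in $\{1,\dots,\tilde n\}$ such that $x\in U_i$ and $y\notin U_i$ are adjacent exactly when $p_h(y)\le t_h(x)$ for all $h$.*

**Theorem 4.** *There is $\delta=\delta(d)>0$ such that every algorithm for $d$-$\mathsf{SMK}$ with $O(n\log^\delta n)$ queries has factor at least $d/15$. This holds for matroid rank functions and $b=O(n\log d)$. Consequently, the best linear query factor for unrestricted costs is $\Theta(d)$.*

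*Proof.* We may assume $d\ge15$. Put $k=\lfloor d/4\rfloor\ge d/5$, and apply Lemma 10 to the hypergraph of Lemma 8. The result has $\tilde n$ vertices and $q\tilde n/k$ edges, and $\log\tilde n\le2kq^D$. So it has $\Omega_d(\tilde n\log^{1/D}\tilde n)$ edges.

For each part $U_i$ and each $h\le4$, create a knapsack with budget $B=k^{\tilde n+2}$. Give $x\in U_i$ the cost $B-(k-1)k^{t_h(x)}$, and give $y\notin U_i$ the cost $k^{p_h(y)}$.

Every edge fits, since its $k-1$ vertices outside $U_i$ each cost at most $k^{t_h(x)}$, where $x$ is its vertex in $U_i$. Two vertices of $U_i$ do not fit together, since each costs more than $B/2$. If $p_h(y)>t_h(x)$, then $x$ and $y$ do not fit together either. Thus the members of a feasible set are pairwise adjacent.

For $\delta=1/(2D)$ and large $q$, Lemmas 7 and 5 give factor at least $k/3\ge d/15$. Lemma 1 gives the matching upper bound. ∎

## 6 Conclusions

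With linearly many queries, the best factor for $d$-$\mathsf{SMK}$ is $\Theta(\sqrt d)$ for costs with $O(\log n)$ or, more generally, $n^{o(1)}$ bits. It is $\Theta(d)$ for unrestricted costs. In both cases, randomization and monotonicity change the answer by at most a constant.

The results concern growth in $d$. We have not optimized the constants, and we do not improve the known factors for small $d$. The additive term in Theorem 1 is large, so we make no claim about practical performance. We leave open the dependence on $C$ and the factor $\log d$ in Theorem 3, as well as the best factor for cost lengths between the two regimes.

# Appendix

## A Proofs for the Algorithms

**Proof of Lemma 1.** Run $\mathsf{LA}$ with budget $1$ and costs $c(e)=\max\{1/(3n),c_1(e),\dots,c_d(e)\}$. Its output is feasible for all $d$ knapsacks.

An optimal set $O$ has $c(O)\le d+1/3$. First-fit packing splits $O$ into sets of cost at most $1$, all but at most one of which cost more than $1/2$. There are therefore at most $2d+1$ sets. By subadditivity, $\mathsf{opt}\le19(2d+1)\Gamma\le57d\,\Gamma$. ∎

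**Proof of Lemma 2.** There are $O(\log(2d))$ scans, each with $O(n)$ queries. Before an element is added to $Z$, we have $\Phi(Z)<d$. Since $\lambda^{2/3}=d+1$, this gives $c_j(Z)<2/3$ for all $j$. So every set produced is feasible.

If $\Gamma=0$, then $f(O_1)=0$. Otherwise, by Lemma 1, some scan has
$$\frac{f(O_1)}{32\sqrt d}\le g\le\frac{f(O_1)}{16\sqrt d}.$$
Summing the acceptance inequalities gives $f(Z)\ge(g/d)\Phi(Z)$ for $Z\in\{X,Y\}$. If this scan reaches $\Phi(Z)\ge d$, then $f(Z)\ge g$ and we are done.

Otherwise every element is scanned, and the final set $X$ satisfies $\sum_j\lambda^{c_j(X)}<2d$. Consider $e\in O_1\setminus X$.

If $X$ was eligible for $e$, then $e$ joined $Y$ with a gain of at least $f(e\mid X)$. All accepted gains are non-negative, so the marginals of these elements sum to at most $f(Y)$.

If $X$ was not eligible, diminishing returns gives
$$f(e\mid X)\le\frac gd\sum_j\lambda^{c_j(X)}\big(\lambda^{c_j(e)}-1\big)\le\frac gd\sum_j\lambda^{c_j(X)}\cdot3\sqrt d\,c_j(e).$$
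The second step uses convexity: $\lambda^x-1\le3x(\lambda^{1/3}-1)\le3\sqrt d\,x$ for $0\le x\le1/3$. Since $O_1$ is feasible, these bounds sum to at most $6\sqrt d\,g$.

Hence $f(O_1\cup X)\le f(X)+f(Y)+6\sqrt d\,g$, and the same bound holds for $f(O_1\cup Y)$. By (1),
$$f(O_1)\le4f(S)+12\sqrt d\,g\le4f(S)+\tfrac34f(O_1).$$
Thus $f(O_1)\le16f(S)$ in this case. ∎

**Proof of Lemma 3.** Two elements of $O_2$ in one cell both cost more than $1/3$ in some common knapsack. They are then its two most expensive elements in $O_2$, so they are adjacent. This proves the first claim.

The second claim is immediate if $|O_2|\le1$. Otherwise, replace each $v\in G$ by any $v'$ in its cell, and call the result $G'$. It suffices to show that $G'$ is feasible. Fix $j$, and let $x,y$ be the most and second most expensive elements of $O_2$ under $c_j$. Put $\eta=1-1/(2d)$, and note that $(1+\gamma)^2\eta\le e^{1/(2d)}e^{-1/(2d)}=1$.

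If $x\notin G$, then $c_j(G)\le\eta\,c_j(O_2)\le\eta$, because $|O_2|\le2d$. Hence $c_j(G')\le(1+\gamma)\eta\le1$.

If $x\in G$, then $y\notin G$. So $c_j(G\setminus\{x\})\le\eta\,c_j(O_2\setminus\{x\})\le\eta(1-c_j(x))$, and
$$c_j(G'\setminus\{x'\})\le(1+\gamma)\eta(1-c_j(x))\le(1+\gamma)^2\eta(1-c_j(x'))\le1-c_j(x').\qquad∎$$

**Proof of Lemma 4.** For $v\in G$ we have $3M/\sqrt d\le w_v\le M$. So there is $\theta_v\in\mathcal T$ with $w_v/6<\theta_v\le w_v/3$. Let $A_v^1,A_v^2$ be the sets built for the cell of $v$ at threshold $\theta_v$. By Lemma 3 and step 5:

> (∗) A subset of $W$ formed by choosing at most one element from each cell of $G$ has value at most $\Lambda$.

We split $G$ into three parts.

*Retained elements.* Let $G_1=G\cap W$. By (2) and (∗), $w(G_1)\le\Lambda$. Since $0<w_v\le\Lambda$, we get $\sum_{G_1}w_v^2\le\Lambda^2$.

*Elements with a large summary.* Let $G_2$ contain those $v\in G\setminus W$ for which some $A\in\{A_v^1,A_v^2\}$ has $|A|\theta_v\ge4\Lambda$. Start with $X=Y=\emptyset$ and process these $v$ in turn. At each step, add some $u\in A$ to one of $X,Y$, with a gain of at least $\theta_v/4$. The cells are distinct, so $X$ and $Y$ stay disjoint and (∗) applies to both.

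Such a choice of $u$ always exists. Otherwise (1) would give
$$|A|\theta_v\le f(A)\le f(A\cup X)+f(A\cup Y)<2\Lambda+|A|\theta_v/2,$$
contrary to $|A|\theta_v\ge4\Lambda$. At the end, $\theta(G_2)/4\le f(X)+f(Y)\le2\Lambda$. Therefore $\sum_{G_2}w_v^2\le6\Lambda\,\theta(G_2)\le48\Lambda^2$.

*Elements with two small summaries.* Let $G_3$ be the rest. For $v\in G_3$ and $s\in\{1,2\}$, we have $|A_v^s|<4\Lambda/\theta_v\le8d^{3/2}\le L$. So neither set was full when it rejected $v$, and diminishing returns gives $f(v\mid A_v^s)<\theta_v$.

For $T\subseteq G_3$, put $A^s(T)=\bigcup_{v\in T}A_v^s$. The sets $T$, $A^1(T)$ and $A^2(T)$ are pairwise disjoint. By (2), (1) and submodularity,
$$3\theta(T)\le w(T)\le f(T)\le f(A^1(T))+f(A^2(T))+2\theta(T).$$
Thus
$$\theta(T)\le f(A^1(T))+f(A^2(T))\qquad\text{for all }T\subseteq G_3.\tag{4}$$

Put $p_v=\theta_v/(4\Lambda)$. Then $p_v<1$ and $p_v|A_v^s|<1$. So for each $s$ we can form a random set $R^s$ by choosing at most one element from each $A_v^s$, each element with probability exactly $p_v$. Let $T_z=\{v\in G_3:p_v>z\}$. By (∗), (3) and (4),
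$$2\Lambda\ge\mathbb Ef(R^1)+\mathbb Ef(R^2)\ge\int_0^1\big(f(A^1(T_z))+f(A^2(T_z))\big)dz\ge\int_0^1\theta(T_z)\,dz=\sum_{v\in G_3}\frac{\theta_v^2}{4\Lambda}.$$
Hence $\sum_{G_3}w_v^2\le36\cdot8\Lambda^2=288\Lambda^2$. The three bounds sum to $337\Lambda^2$. ∎

## B Proofs for the Lower Bounds

**Proof of Lemma 5.** For $S\subseteq V$ and $J\subseteq E$, define
$$\Psi(S,J)=|S\cup N(J)|-(k-a-1)|J|.$$
This is a coverage function minus a modular function, so it is jointly submodular in $(S,J)$. By sparsity, $\Psi(S,J)\ge|J|$ whenever $|J|\le2k$. For $F\subseteq E$, let
$$f_F(S)=\min\Big\{k,\ \min_{J\subseteq F,\ |J|\le k}\Psi(S,J)\Big\}.$$
This function is monotone and integer valued, and $0\le f_F(S)\le|S|$.

We check submodularity on two sets $A,B$. If either has value $k$, the inequality follows from monotonicity. Otherwise, let $J_A,J_B$ attain their minima. Then
$$f_F(A)+f_F(B)\ge\Psi(A\cup B,J_A\cup J_B)+\Psi(A\cap B,J_A\cap J_B).$$
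The second term is at least $f_F(A\cap B)$. The first is at least $f_F(A\cup B)$: this holds by definition if $|J_A\cup J_B|\le k$, and otherwise the term is at least $|J_A\cup J_B|>k$. So $f_F$ is a matroid rank function.

Every feasible $S$ has $f_E(S)\le a+1$. Indeed, either $|S|\le a+1$, or $S$ lies in an edge $K$ and $\Psi(S,\{K\})=a+1$. On the other hand, $f_{E\setminus\{K\}}(K)\ge k-a+1$ for every edge $K$. To see this, note that $\Psi(K,\emptyset)=k$, while for $K\notin J$ and $1\le|J|\le k$ sparsity gives
$$\Psi(K,J)\ge(k-a)(|J|+1)-(k-a-1)|J|\ge k-a+1.$$

Fix the algorithm's random bits and run it on $f_E$. For each query and for the output, record one minimizing $J$, or nothing if the value is $k$. At most $|E|/k$ edges are recorded in total. Since $f_{E\setminus\{K\}}\ge f_E$, the two functions agree on all these sets whenever $K$ is not recorded. For such $K$, the run on $f_{E\setminus\{K\}}$ is identical and its output has value at most $a+1$.

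Now choose $K$ uniformly at random. It is recorded with probability at most $1/k$, and all values are at most $k$. So the expected output value is at most $a+2$. Averaging over the random bits shows that this bound holds for some fixed $K$. ∎

**Proof of Lemma 6.** For each $i<j$, rename the labels $\ell=\ell_{ij}$ as integers in $\{1,\dots,n\}$. Create two knapsacks with budget $B=2n+1$. Give $u\in U_i$ the costs $(\ell(u),B-\ell(u))$, give $v\in U_j$ the costs $(B-\ell(v),\ell(v))$, and give all other vertices zero costs.

Two vertices of $U_i$ overflow the second knapsack, and two vertices of $U_j$ overflow the first. A pair $u\in U_i$, $v\in U_j$ fits in both exactly when $\ell(u)=\ell(v)$. ∎

**Proof of Lemma 7.** If $|J|\le2k$, the incidence graph on $J\cup N(J)$ is a forest with $k|J|$ incidences. Hence $k|J|\le|J|+|N(J)|$, which is $1$-sparsity.

Let $u,v$ belong to a pairwise adjacent set. Since there is no $2$-cycle, they lie in a unique edge $K$. Suppose another member $w$ lies outside $K$. Then $K$, an edge through $u,w$, and an edge through $v,w$ are distinct and form a $3$-cycle, a contradiction. ∎

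**Proof of Lemma 8.** Take the algebra over $\mathbb F_q$ in noncommuting variables $X_1,\dots,X_k$. Set to zero each $X_i^2$ and every word longer than $2k$. The words of length at most $2k$ with no two equal consecutive letters form a basis, so the dimension is at most $D$.

Each $A_i=\{1+\alpha X_i:\alpha\in\mathbb F_q\}$ is a multiplicative group of order $q$. Let $\mathcal G$ be the group generated by all $A_i$, and let $\mathcal G_{ij}$ be the group generated by $A_i$ and $A_j$.

Let $U_i$ be the set of left cosets of $A_i$ in $\mathcal G$. Each $g\in\mathcal G$ gives the edge $\{gA_1,\dots,gA_k\}$. These edges are distinct, since $A_1\cap A_2=\{1\}$. Thus $|E|=|\mathcal G|\le q^D$ and $n=k|E|/q$.

Consecutive vertices of an $r$-cycle lie in different parts. Following the cycle therefore gives a relation
$$(1+\alpha_1X_{i_1})\cdots(1+\alpha_rX_{i_r})=1,$$
with all $\alpha_s\ne0$ and $i_s\ne i_{s+1}$. If $r\le2k$, the basis word $X_{i_1}\cdots X_{i_r}$ has coefficient $\prod_s\alpha_s\neq0$ on the left. So there is no short cycle.

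Define $\ell_{ij}(gA_i)=\ell_{ij}(gA_j)=g\mathcal G_{ij}$. Every edge is consistent. Suppose that $g_iA_i$, $g_jA_j$ and $g_hA_h$ form a consistent triple. Then
$$(g_i^{-1}g_j)(g_j^{-1}g_h)(g_h^{-1}g_i)=1,$$
where the factors lie in $\mathcal G_{ij}$, $\mathcal G_{jh}$ and $\mathcal G_{hi}$ respectively. Apply the algebra homomorphism that sends $X_h$ to zero and fixes the other variables. It fixes the first factor, maps the second into $A_j$, and maps the third into $A_i$. Hence $g_i^{-1}g_j\in A_iA_j$. This means that the cosets $g_iA_i$ and $g_jA_j$ intersect, so these two vertices are adjacent.

A consistent set with at least three elements is therefore pairwise adjacent. By Lemma 7 it lies in an edge. ∎

The proof of Lemma 9 needs a discrete Brascamp–Lieb inequality. Inequalities of this kind are due to Christ et al. [2013], and Brakensiek et al. [2025] combined them with subspace designs. We include a proof by the standard doubling argument. Below, $H$ denotes Shannon entropy.

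**Lemma 11.** *Let $q$ be prime, and let $\pi_1,\dots,\pi_k$ be linear maps on a finite-dimensional $\mathbb F_q$-space $\mathcal W$. Suppose $\sum_i\dim(\mathcal W'\cap\ker\pi_i)\le c\dim \mathcal W'$ for every subspace $\mathcal W'$. Then every random variable $Z$ on $\mathcal W$ satisfies $\sum_iH(Z\mid\pi_iZ)\le cH(Z)$.*

*Proof.* We must show that $\Delta(Z)=(k-c)H(Z)-\sum_iH(\pi_iZ)\le0$. By compactness, we can choose a maximizer $Z$ of $\Delta$ that has the largest entropy among all maximizers. Let $Z'$ be an independent copy, and put $S=Z+Z'$. Then
$$2H(Z)=H(S)+H(Z\mid S),\qquad2H(\pi_iZ)\ge H(\pi_iS)+H(\pi_iZ\mid S).$$
Hence $2\Delta(Z)\le\Delta(S)+\mathbb E_s\Delta(Z\mid S=s)\le\Delta(S)+\Delta(Z)$, and $S$ is also a maximizer.

It follows that $H(S)\le H(Z)=H(S\mid Z')$, so $S$ is independent of $Z'$. The law of $Z$ is therefore invariant under translation by differences of points in its support. So $Z$ is uniform on a coset of a subgroup $\mathcal W'$, which is a subspace because $q$ is prime. Finally,
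$$\Delta(Z)=\Big(\sum_i\dim(\mathcal W'\cap\ker\pi_i)-c\dim \mathcal W'\Big)\log q\le0.\qquad∎$$

**Proof of Lemma 9.** Put $s=4k$ and $m=ts$, and take a prime $q>m$. Let $\mathcal P$ be the space of symmetric polynomials $P(X,Y)$ over $\mathbb F_q$ with degree below $m$ in each variable. For $i=1,\dots,k$, let $\pi_iP=P\bmod(X-i)^s$ and $U_i=\{i\}\times\pi_i\mathcal P$. Each $P\in\mathcal P$ gives the edge $\{(i,\pi_iP):i\le k\}$.

*Counting.* Any $t$ residues determine $P$, and $t<k$, so the edges are distinct. We have $q\le n\le kq^{sm}$ and $|E|=q^{m(m+1)/2}\ge(n/k)^{t/2}$.

*Labels.* For $i<j$, label both $(i,\pi_iP)$ and $(j,\pi_jP)$ by the residue of $P$ modulo the ideal $I_{ij}=((X-i)^s,(Y-j)^s)$. This residue is determined by $\pi_iP$. By symmetry of $P$, it is also determined by $\pi_jP$. Every edge is consistent.

Let $\{(i,\pi_iP_i):i\in I\}$ be consistent, with $|I|\ge t$ and $P_i\in\mathcal P$. Exchanging the variables when $i>j$ shows that $P_i\equiv P_j\pmod{I_{ij}}$ for all $i,j\in I$. Choose $I_0\subseteq I$ of size $t$. By the Chinese remainder theorem, there is a unique polynomial $P$ with degree below $m$ in each variable and $\pi_iP=\pi_iP_i$ for all $i\in I_0$.

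Fix $j\in I$ and expand $P-P_j$ in powers of $Y-j$. Each of the first $s$ coefficients is divisible by $(X-i)^s$ for every $i\in I_0$. These coefficients have degree below $m$, so they vanish. Thus $P\equiv P_j\pmod{(Y-j)^s}$. Exchanging the variables, the polynomial $P^{\mathsf T}(X,Y)=P(Y,X)$ satisfies $\pi_jP^{\mathsf T}=\pi_jP_j$ for all $j\in I$. Uniqueness gives $P^{\mathsf T}=P$. So $P\in\mathcal P$, and its edge contains the given set.

*A dimension bound.* We claim that every subspace $\mathcal W\subseteq\mathcal P$ of dimension at most $2k$ satisfies
$$\sum_i\dim(\mathcal W\cap\ker\pi_i)\le2t\dim \mathcal W.\tag{5}$$

We first prove this inequality for a space $\mathcal U$ of polynomials in $X$ alone, with degrees below $m$ and dimension $1\le u\le2k$. This is the Wronskian argument of Guruswami and Kopparty [2016]. Choose a monic basis with distinct degrees. Its Wronskian has degree below $um$. It is nonzero, because its leading coefficient is the Vandermonde determinant of these degrees and $q>m$.

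A change of basis only rescales the Wronskian. Use a basis extending one of $\mathcal U\cap\ker\pi_i$. Each column belonging to this intersection is divisible by $(X-i)^{s-u+1}$. Since $s-u+1>s/2$, counting roots gives
$$\frac s2\sum_i\dim(\mathcal U\cap\ker\pi_i)\le um=uts,$$
as required.

Now let $\mathcal W_h$ consist of the members of $\mathcal W$ divisible by $Y^h$, and let $\mathcal U_h$ be the space of their coefficients of $Y^h$. Then $\mathcal U_h\cong \mathcal W_h/\mathcal W_{h+1}$, so $\sum_h\dim \mathcal U_h=\dim \mathcal W$. The same filtration of $\mathcal W\cap\ker\pi_i$ gives $\dim(\mathcal W\cap\ker\pi_i)\le\sum_h\dim(\mathcal U_h\cap\ker\pi_i)$. Summing the one-variable bounds proves (5).

*Sparsity.* Let $J\subseteq\mathcal P$ with $1\le|J|\le2k$, and let $Z$ be uniform on $J$. A fiber of $\pi_i$ of size $r$ contributes $r\log r\ge r-1$ to $|J|\,H(Z\mid\pi_iZ)$. By (5), Lemma 11 applies to the span of $J$ with $c=2t$. Therefore
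$$k|J|-|N(J)|=\sum_i\big(|J|-|\pi_iJ|\big)\le|J|\sum_iH(Z\mid\pi_iZ)\le2t\log(2k)\,|J|\le a|J|.\qquad∎$$

**Proof of Lemma 10.** We use the standard mod 2 covering of a graph, applied to the incidence graph. Let $\mathcal I$ be the set of the $k|E|$ incidences $(v,K)$ with $v\in K$, and let $\mathbf e_{v,K}$ be the unit vectors of $\mathbb F_2^{\mathcal I}$. The new vertices are the pairs $(v,z)$ with $z\in\mathbb F_2^{\mathcal I}$, each in the part of $v$. The new edges are
$$(K,z)=\{(v,z+\mathbf e_{v,K}):v\in K\}.$$
Forgetting $z$ maps the new incidence graph to the old one, bijectively on each neighborhood. A short cycle would project to a closed non-backtracking walk of the same length, and such a walk contains a short cycle. So the new hypergraph has no short cycles.

Fix $i$ and list the old part $U_i$ as $u_1,u_2,\dots$. Give *level* $l$ to each old edge containing $u_l$, to its incidences, and to the new edges above it. Let $x=(u_l,z)$, and let $y=(v,z')$ lie in another part. We claim that $x$ and $y$ are adjacent exactly when both of the following hold:

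1. $x$ and $y$ are connected through edges of level at most $l$.
2. $x$ and $y$ are connected through edges of level at least $l$.

An edge containing both has level $l$, which proves one direction.

For the converse, project any path from $x$ to $y$ to the old incidence graph. The vector $z+z'$ marks exactly the incidences traversed an odd number of times. The marked subgraph has odd degree exactly at $u_l$ and $v$. By conditions 1 and 2, every marked incidence has level $l$. The incidences of level $l$ form a tree, since two edges through $u_l$ share no other vertex. The marked subgraph is therefore the unique path $u_l,K,v$ in this tree. Hence $z+z'=\mathbf e_{u_l,K}+\mathbf e_{v,K}$, and both $x$ and $y$ lie in the edge $(K,z+\mathbf e_{u_l,K})$. This proves the claim.

As $l$ varies, the connected components in condition 1 form nested partitions of the new vertices. We can therefore number the vertices $1,\dots,\tilde n$ so that all these components are intervals. A second numbering does the same for condition 2. So $y$ is adjacent to $x$ exactly when each of its two numbers lies in an interval determined by $x$. This gives two upper bounds and two lower bounds. Reversing a numbering turns a lower bound into an upper bound, which yields the four required inequalities. ∎
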